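\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Large Deviations and the Lifetime of the Balanced State\\ in All-to-All Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long excitation and inhibition stay balanced in a large network, and how the balance fails. The model is that of MacLaurin and Vilanova: $n$ excitatory and $n$ inhibitory neurons, coupled all-to-all by Poissonian synapses of strength $n^{-1/2}$. The intensities are nondegenerate analytic sigmoids, and we assume that a saturated population cannot be balanced. We prove large deviation bounds for paths of the empirical measure in the region where balance is stable, and we find the exponential rate of breakdown for small imbalance thresholds. If the hydrodynamic equations are monostable, the first macroscopic imbalance occurs at time $\exp(n(V+o(1)))$, as $n\to\infty$ and then the threshold tends to zero. The barrier $V$ is positive and finite. When each population has a single firing-rate function, $V$ is an explicit relative entropy, and breakdown occurs at a Hopf point at which the potentials of both populations are non-Gaussian. By contrast, a single inhibitory population with an external drive and a sigmoid with flat tails stays balanced for a time $\exp(\Theta(n^{3/2}))$.
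\end{abstract}

\section{Introduction}

The theory of balanced networks \cite{VS96,VS98} holds that a cortical neuron receives large excitatory and inhibitory inputs, and that feedback makes them cancel to leading order. For the theory to describe a persistent state, the cancellation has to last. Its failures are also of interest, since finite networks switch spontaneously between UP and DOWN states \cite{TB} and between rhythms \cite{Rhythms}.

MacLaurin and Vilanova \cite{MV1} obtained a hydrodynamic limit for an all-to-all balanced network with noisy synapses. On a bounded time interval the potentials are Gaussian, and their means and variances move on a `balanced manifold'. In \cite{MV2} they treat nonlinear neurons and spatial structure, and they ask when the system remains near this manifold over long periods. Qui\~ninao and Touboul \cite{QT} formulate a general conjecture on the attraction of strongly coupled systems to balance. These works concern typical behavior. We answer the long-time question for the model of \cite{MV1}, where it is decided by rare events.

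A first guess at the lifetime is $\exp(cn^{3/2})$. An imbalance is corrected in a time of order $n^{-1/2}$, during which there are of order $n^{3/2}$ synaptic events, and a fixed fraction of these must go wrong to overpower the feedback. This guess is right for a single inhibitory population (Theorem \ref{thm:inh}). We show that it is wrong for excitatory--inhibitory networks. The stability of the feedback depends on the population gains, and the gains depend on the shape of the distribution of potentials. The feedback only translates this distribution, so it does not protect the shape. A fluctuation of probability $e^{-O(n)}$ can deform the shape until the feedback is unstable, and the strong coupling then amplifies the imbalance.

Our results assume nondegenerate analytic sigmoids and a non-saturation condition (Hypotheses \ref{hyp:f} and \ref{hyp:sat}). Theorem \ref{thm:ldp} gives the large deviations of the empirical measure while balance is stable. Theorem \ref{thm:rate} shows that the cost of a small macroscopic imbalance is the cost of reaching a bifurcation of the feedback. It covers folds and Hopf points alike, and it allows multistability. For monostable networks, Theorem \ref{thm:life} gives the Arrhenius law for the lifetime. Theorem \ref{thm:explicit} computes the barrier and the state at breakdown for the linear balance equations of van Vreeswijk and Sompolinsky. In that case the Gaussian family of \cite{MV1} strictly overestimates the barrier.

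For weakly interacting diffusions, large deviations and tunneling go back to Dawson and Gärtner \cite{DG87,DG89}, who extended the theory of Freidlin and Wentzell \cite{FW}. Recent exit-time results include \cite{Mon,Ban}. We borrow the entropy form of the action and the decomposition into cycles from this tradition. Those theorems require an interaction drift of order one. Here the drift is of order $\sqrt n$, the noise intensity depends on the empirical measure, and the exit takes place where the limiting equations cease to apply. The idea that a slow--fast system can escape through a bifurcation of its slow manifold appears in the work of Grafke and Vanden-Eijnden \cite{GV} on small-noise systems. We know of no earlier large deviation or lifetime theorem for networks in this balanced scaling.

Two arguments deal with the strong coupling. First, we normalize each neuron's synaptic noise by its current variance. The normalized noises have the large deviations of independent Brownian motions, whatever the network does. Second, near a marginally stable state we steer finitely many empirical moments into the unstable region while holding the imbalance at order $n^{-1/2}$, and then release the network. This avoids any analysis of normal forms. The proofs do not use the results of \cite{MV1,MV2}.

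\section{Model Outline}

Let $\alpha,\beta\in\{e,i\}$ label the populations and let $1\le j\le n$. Fix time constants $\tau_\alpha>0$ and signed weights $c_{\alpha e}>0>c_{\alpha i}$. The potentials satisfy
\begin{equation}\label{eq:model}
du^j_\alpha=-\tau_\alpha^{-1}u^j_\alpha\,dt+n^{-1/2}\sum_\beta c_{\alpha\beta}\,dN^j_{\alpha\beta}.
\end{equation}
The counting processes $N^j_{\alpha\beta}$ have no common jumps, and $N^j_{\alpha\beta}$ has intensity $\sum_k f_{\alpha\beta}(u^k_\beta(t-))$. This is the Markov process of \cite{MV1}, with the synapses onto each neuron grouped by population.

Write $\nu^n_t=(\nu^n_{t,e},\nu^n_{t,i})$ for the pair of empirical measures of the potentials. For a pair $\nu$ of probability measures, define
\begin{equation}
F_\alpha(\nu)=\sum_\beta c_{\alpha\beta}\ip{\nu_\beta}{f_{\alpha\beta}},\qquad
\Sigma_\alpha(\nu)=\sum_\beta c_{\alpha\beta}^2\ip{\nu_\beta}{f_{\alpha\beta}},\qquad
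J_{\alpha\beta}(\nu)=c_{\alpha\beta}\ip{\nu_\beta}{f'_{\alpha\beta}}.
\end{equation}
The input to a neuron of type $\alpha$ has mean $\sqrt nF_\alpha$ and variance $\Sigma_\alpha$ per unit time. The matrix $J$ is the derivative of $F$ under translations. The \emph{stability margin} and the \emph{balanced manifold} are
\[
\zeta(\nu)=-\max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }J(\nu)\},\qquad
\cB=\{\nu\in\cP:F(\nu)=0,\ \zeta(\nu)>0\},
\]
with $\cP$ defined below. We study the \emph{breakdown time}
\[
\eta^n_\delta=\inf\{t\ge0:|F(\nu^n_t)|\ge\delta\}.
\]
This is the first time that the net input is comparable to its excitatory and inhibitory parts.

\subsection{Notation}
Let $\cP$ be the set of pairs of probability measures on $\R$ with finite second moments. Its metric $d$ is the larger of the two Wasserstein-1 distances. The set $\cP_R$ on which both second moments are at most $R^2$ is compact. For $v\in\R^2$, $\nu+v$ is the pair obtained by translating $\nu_\alpha$ by $v_\alpha$. The pair of centered Gaussians with variances $K=(K_e,K_i)$ is $\gamma_K$. Relative entropy is written $H(\cdot|\cdot)$, and for pairs it is summed over the populations. For $z\in\R^{2n}$, let $\norm z=\max_\alpha(n^{-1}\sum_j|z^j_\alpha|^2)^{1/2}$.

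Initial states are deterministic, and `$\nu^n_0\to\nu_0$' always means convergence within some fixed $\cP_R$. Constants $C$ and deterministic null sequences $\eps_n$ may change from line to line. We set $t_n=n^{-2/5}$.

\section{Assumptions}

The first two hypotheses are in force everywhere except in Theorem \ref{thm:inh}.

\begin{hypothesis}\label{hyp:f}
Each $f_{\alpha\beta}$ is positive, bounded and real analytic, its first three derivatives are bounded, and $f'_{\alpha\beta}>0$. Also $\inf f_{\alpha e}>0$. For each $\beta$, the span of $f'_{e\beta},f'_{i\beta}$ meets the span of $1,f_{e\beta},f_{i\beta}$ only in $0$.
\end{hypothesis}

The last condition holds whenever the intensities have the form $a_1+a_2\tanh(a_3u+a_4)$. Indeed, combinations of two such functions have only simple poles, and the derivative of a nonconstant combination has a double pole. Under Hypothesis \ref{hyp:f}, the maps $F,\Sigma,J$ are bounded and Lipschitz, $\Sigma_\alpha$ is bounded away from zero, and $\zeta$ is uniformly continuous.

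\begin{hypothesis}[No saturation]\label{hyp:sat}
Extend the $f_{\alpha\beta}$ continuously to $[-\infty,\infty]$. Then $F(\nu)\ne0$ for every pair of probability measures on $[-\infty,\infty]$ of which at least one is the point mass at $+\infty$ or at $-\infty$.
\end{hypothesis}

These pairs form a compact set. Hence there is $\delta_0>0$, and for every $R$ there is $R'$, such that
\begin{equation}\label{eq:sat}
|F(\mu+v)|\le\delta_0\ \text{ and }\ \ip{\mu_\beta}{u^2}\le R^2\quad\Longrightarrow\quad|v_\beta|\le R'.
\end{equation}

The lifetime theorem needs one more hypothesis. It concerns only the Gaussian equations of \cite{MV1}. Let $\mathcal K=\prod_\alpha[\frac12\tau_\alpha\inf\Sigma_\alpha,\frac12\tau_\alpha\sup\Sigma_\alpha]$.

\begin{hypothesis}[Monostability]\label{hyp:mono}
For each $K\in\mathcal K$, the equation $F(\gamma_K+v)=0$ has exactly one solution $\bar v(K)$, and $J$ is invertible there. The planar system
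\begin{equation}\label{eq:planar}
\dot K_\alpha=-2K_\alpha/\tau_\alpha+\Sigma_\alpha(\gamma_K+\bar v(K))
\end{equation}
has an equilibrium $K^*$ that attracts all of $\mathcal K$, and the eigenvalues of its linearization have negative real parts. With $\gamma^*=\gamma_{K^*}$ and $v^*=\bar v(K^*)$, the state $\nu^*=\gamma^*+v^*$ belongs to $\cB$.
\end{hypothesis}

\section{Results}

A \emph{controlled path} on $[0,T]$ is a solution, on some filtered probability space, of
\begin{gather}
dx_\alpha=-\tau_\alpha^{-1}x_\alpha\,dt+\sigma_\alpha(t)\,(dB_\alpha+h_\alpha\,dt),\label{eq:lin}\\
\mu_t=(\operatorname{Law}x_e(t),\operatorname{Law}x_i(t)),\qquad\nu_t=\mu_t+v(t)\in\cB,\qquad\sigma_\alpha(t)=\Sigma_\alpha(\nu_t)^{1/2}.\label{eq:constraint}
\end{gather}
Here the $B_\alpha$ are Brownian motions, $x(0)$ is square integrable, $h$ is progressively measurable, and $v$ is deterministic and continuous. The \emph{cost} of the path is $\frac12\norm h_2^2$, where $\norm h_2^2=\sum_\alpha\E\int_0^Th_\alpha^2\,dt$. The \emph{action} $S_T(\nu)$ of a curve $(\nu_t)_{t\le T}$ is the infimum of the costs of the controlled paths that produce it, with $\inf\emptyset=\infty$.

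Moving a multiple of $e^{-t/\tau_\alpha}$ from $v_\alpha$ to $x_\alpha$ changes neither $\nu$ nor the cost, so $v(0)$ can be chosen freely. For $h=0$ and Gaussian initial data, \eqref{eq:lin}--\eqref{eq:constraint} are the hydrodynamic equations of \cite{MV1}.

\begin{theorem}[Large deviations]\label{thm:ldp}
Let $\nu^n_0\to\nu_0\in\cB$. Give $D([0,T],\cP)$ the Skorokhod topology, and take the infima below over curves that start at $\nu_0$.
\begin{enumerate}
\item[(i)] If $\mathcal O$ is open, then $\liminf_n n^{-1}\log\PP(\nu^n\in\mathcal O)\ge-\inf_{\mathcal O}S_T$.
\item[(ii)] If $\mathcal C$ is closed and $\inf_{\nu\in\mathcal C,\,t\le T}\zeta(\nu_t)>0$, then $\limsup_n n^{-1}\log\PP(\nu^n\in\mathcal C)\le-\inf_{\mathcal C}S_T$.
\end{enumerate}
\end{theorem}

For $T\in(0,\infty]$, the cost of reaching a bifurcation by time $T$ is
\[
V_T(\nu_0)=\lim_{\rho\downarrow0}\ \inf\{S_t(\nu):\ t\le T\text{ is finite},\ \nu\text{ starts at }\nu_0,\ \zeta(\nu_t)\le\rho\}.
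\]

\begin{theorem}[Probability of breakdown]\label{thm:rate}
Let $\nu^n_0\to\nu_0\in\cB$ and $0<T<T'<\infty$. Then $V_T(\nu_0)<\infty$, and
\begin{align}
\limsup_{n\to\infty}n^{-1}\log\PP(\eta^n_\delta\le T)&\le-V_T(\nu_0)\quad\text{for every }\delta>0,\label{eq:rateup}\\
\lim_{\delta\downarrow0}\liminf_{n\to\infty}n^{-1}\log\PP(\eta^n_\delta\le T')&\ge-V_T(\nu_0).\label{eq:ratelow}
\end{align}
\end{theorem}

Since $V_T$ is monotone in $T$, these bounds give the exact rate, as $\delta\downarrow0$, for all but countably many $T$. Our main result is the following.

\begin{theorem}[Lifetime]\label{thm:life}
Assume also Hypothesis \ref{hyp:mono}, and let $\nu^n_0\to\nu^*$. Then $V:=V_\infty(\nu^*)$ is positive and finite. For every $\eps>0$ and all sufficiently small $\delta>0$,
\[
\lim_{n\to\infty}\PP\big(e^{n(V-\eps)}\le\eta^n_\delta\le e^{n(V+\eps)}\big)=1.
\]
\end{theorem}

We next suppose that each population has one firing-rate function:
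\begin{equation}\label{eq:classical}
f_{\alpha\beta}=p_{\alpha\beta}\phi_\beta+\ell_{\alpha\beta},\qquad p_{\alpha\beta}>0,\quad\ell_{\alpha e}>0,\quad\ell_{\alpha i}\ge0.
\end{equation}
Here $\phi_\beta$ is positive, bounded and analytic, with three bounded derivatives and $\phi'_\beta>0$. One may regard $p_{\alpha\beta}$ as a transmission probability and $\ell_{\alpha\beta}$ as an external drive. Put $A_{\alpha\beta}=c_{\alpha\beta}p_{\alpha\beta}$ and assume that $\det A>0$. Then
\[
F(\nu)=A\,(r(\nu)-r^*),\qquad r_\beta(\nu)=\ip{\nu_\beta}{\phi_\beta},
\]
for a unique $r^*\in\R^2$, so the balance equations are linear in the rates, as in \cite{VS98}. Assume that $\inf\phi_\beta<r^*_\beta<\sup\phi_\beta$. On $\{F=0\}$ the variance $\Sigma$ is a constant $\Sigma^*$, so \eqref{eq:planar} is linear and $K^*_\alpha=\tau_\alpha\Sigma^*_\alpha/2$. Define
\[
\cH(\nu)=\min_{w\in\R^2}H(\nu\,|\,\gamma^*+w).
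\]

\begin{theorem}[The barrier and the state at breakdown]\label{thm:explicit}
In the setting of the preceding paragraph, suppose that $\tr J(\nu^*)<0$. Then Hypotheses \ref{hyp:f}--\ref{hyp:mono} hold, and the following are true.
\begin{enumerate}
\item[(i)] With $X_\alpha$ Gaussian of mean $w_\alpha$ and variance $K^*_\alpha$,
\begin{align}
V&=\min\{\cH(\nu):F(\nu)=0,\ \tr J(\nu)=0\}\label{eq:Ventropy}\\
&=\min_{w\in\R^2}\ \sup_{\lambda\in\R^2,\,\theta\in\R}\ \sum_\alpha\Big\{\lambda_\alpha r^*_\alpha-\log\E\,e^{\lambda_\alpha\phi_\alpha(X_\alpha)+\theta A_{\alpha\alpha}\phi'_\alpha(X_\alpha)}\Big\}.\label{eq:Vdual}
\end{align}
\item[(ii)] Let $\mathcal M$ be the set of minimizers in \eqref{eq:Ventropy}. For $\nu\in\mathcal M$, the eigenvalues of $J(\nu)$ are nonzero and purely imaginary, and $\nu_\alpha$ has density proportional to
\begin{equation}\label{eq:profile}
\exp\Big(-\frac{(u-w_\alpha)^2}{2K^*_\alpha}+\lambda_\alpha\phi_\alpha(u)+\theta A_{\alpha\alpha}\phi'_\alpha(u)\Big)
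\end{equation}
for some $w,\lambda$ and $\theta\ne0$. Neither component is Gaussian, and restricting \eqref{eq:Ventropy} to Gaussian pairs gives a strictly larger value.
\item[(iii)] Let $\nu^n_0\to\nu^*$. For every $\eps>0$ and all sufficiently small $\delta>0$, $\PP\big(d(\nu^n_{\eta^n_\delta},\mathcal M)>\eps\big)\to0$.
\end{enumerate}
\end{theorem}

Finally, suppose that $f_{ie}$ is a constant $\ell>0$. The inhibitory population is then an autonomous network with an external drive. For this network we define $\eta^n_\delta$ using $F_i$ alone.

\begin{theorem}[A single inhibitory population]\label{thm:inh}
Let $f=f_{ii}$ be positive and bounded, with three bounded derivatives and $f'>0$. Suppose that $|u|f'(u)+|f''(u)|\to0$ as $|u|\to\infty$, and that $\inf f<c_{ie}\ell/|c_{ii}|<\sup f$. Let the initial second moments be bounded, and let $F_i(\nu^n_0)\to0$. For every sufficiently small $\delta>0$ there are $0<c_1<c_2<\infty$ such that
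\[
\lim_{n\to\infty}\PP\big(e^{c_1n^{3/2}}\le\eta^n_\delta\le e^{c_2n^{3/2}}\big)=1.
\]
\end{theorem}

\section{Proof Overview}

As in \cite{MV1}, we separate a common translation from the individual fluctuations. Let $M^j_\alpha$ be the compensated synaptic input in \eqref{eq:model}. It is a martingale with predictable variation $\int\Sigma_\alpha(\nu^n_t)\,dt$. Then $u^j_\alpha=v^n_\alpha+x^j_\alpha$, where $v^n(0)=0$, $x(0)=u(0)$ and
\begin{equation}\label{eq:split}
\dot v^n_\alpha=-\tau_\alpha^{-1}v^n_\alpha+\sqrt n\,F_\alpha(\mu^n_t+v^n),\qquad dx^j_\alpha=-\tau_\alpha^{-1}x^j_\alpha\,dt+dM^j_\alpha.
\end{equation}
Here $\mu^n_t$ is the pair of empirical measures of $x(t)$, so $\nu^n_t=\mu^n_t+v^n(t)$. We state the lemmas, deduce Theorems \ref{thm:ldp}--\ref{thm:life}, and give the remaining proofs afterwards. The first lemma uses only the boundedness of the intensities, and it is proved in the Appendix.

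\begin{lemma}\label{lem:noise}
Let $Z^j_\alpha=\int\kappa_\alpha\,dM^j_\alpha$, with $\kappa$ predictable and $|\kappa_\alpha|\le1$. The following bounds are uniform in $\kappa$, in $s\ge0$ and in the initial state.
\begin{enumerate}
\item[(a)] For all $a,\eps>0$ there is $\Delta>0$ such that $\PP(\sup_{t\le\Delta}\norm{Z(s+t)-Z(s)}\ge\eps)\le2e^{-an}$.
\item[(b)] $\PP(\sup_{t\le T}\norm{Z(s+t)-Z(s)}\ge R)\le2e^{n(C(1+T)-R)}$ for all $T,R>0$.
\item[(c)] For all $a,T>0$ there are $R$, a modulus of continuity $\omega$ and $\eps_n\to0$ such that, for large $n$, with probability at least $1-e^{-an}$,
\[
\norm{Z(t)}\le R,\qquad\norm{Z(t)-Z(t')}\le\omega(|t-t'|)+\eps_n\qquad\text{for all }t,t'\le T.
\]
We call this the \emph{regular event}.
\item[(d)] For any sequence $a_n\ge1$, $\PP\big(\sup_{t\le\exp(na_n)}\norm{x(t)}>\norm{x(0)}+Ca_n\big)\to0$.
\end{enumerate}
\end{lemma}

We use the implicit function theorem in the following uniform form. For each $\rho>0$ there are $b,C>0$ such that, if $\nu\in\cB$, $\zeta(\nu)\ge\rho$ and $d(\mu,\nu)\le b$, then $F(\mu+w)=0$ has exactly one solution with $|w|\le2Cb$. This \emph{local root} is $C$-Lipschitz in $\mu$, and $\zeta(\mu+w)\ge\rho/2$.

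It follows that a continuous curve $(\mu_t)_{t\le T}$ with $\mu_0\in\cB$ has a unique maximal \emph{branch} $\nu_t=\mu_t+v(t)\in\cB$, with $v$ continuous and $v(0)=0$. Either the branch is defined on all of $[0,T]$, or $\inf_t\zeta(\nu_t)=0$. The same alternative holds for \eqref{eq:lin}--\eqref{eq:constraint} with given initial data and $\norm h_2<\infty$. Existence and uniqueness follow by Picard iteration for $\sigma$, because two solutions of \eqref{eq:lin} with the same $B$ and $h$ satisfy
\begin{equation}\label{eq:lip}
\E|x_\alpha(t)-x'_\alpha(t)|\le\E|x_\alpha(0)-x'_\alpha(0)|+(1+\norm h_2)\Big(\int_0^t|\sigma-\sigma'|^2ds\Big)^{1/2}.
\end{equation}
Also $\sup_t\E x_\alpha(t)^2\le C(1+\E x_\alpha(0)^2+\norm h_2^2)$. By \eqref{eq:sat}, controlled paths of bounded cost that start in $\cP_R$ therefore stay in a fixed $\cP_{R'}$, whatever their duration.

The next two lemmas say that the translation follows a stable root.

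\begin{lemma}\label{lem:track}
Let $\mu_t+v(t)$ be a branch defined on $[0,T]$. There are $b,C>0$ and $\eps_n\to0$ such that, for large $n$ and any $t\le T$ with $D_t:=\sup_{s<t}d(\mu^n_s,\mu_s)\le b$,
\[
\sup_{s\le t}|v^n(s)-v(s)|\le CD_t+\eps_n.
\]
\end{lemma}

\begin{lemma}\label{lem:relax}
Given $\rho,R>0$, there are $b,C>0$ depending only on $\rho$, and $\eps_n\to0$, with the following property for large $n$. Let $\nu'\in\cB$ with $\zeta(\nu')\ge\rho$, and let $\nu^n_0\in\cP_R$ with $d_0:=d(\nu^n_0,\nu')\le b$. Whenever $M^*:=\sup_{t\le t_n}\norm{M(t)}\le b$,
\begin{equation}\label{eq:relax}
\sup_{t\le t_n}d(\nu^n_t,\nu')\le C(d_0+M^*)+\eps_n,\qquad|F(\nu^n_{t_n})|\le CM^*+\eps_n.
\end{equation}
Moreover, $\PP(|F(\nu^n_{t_n})|>n^{-1/3})\le\eps_n$.
\end{lemma}

We now normalize the noise. Fix a continuous deterministic $\sigma:[0,T]\to(0,\infty)^2$, and define
\begin{equation}\label{eq:ghost}
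d\tilde x^j_\alpha=-\tau_\alpha^{-1}\tilde x^j_\alpha\,dt+\sigma_\alpha(t)\,\Sigma_\alpha(\nu^n_{t-})^{-1/2}\,dM^j_\alpha,\qquad\tilde x(0)=u(0).
\end{equation}
Let $\tilde\mu^n_t$ be the corresponding empirical measures. Integration by parts gives
\begin{equation}\label{eq:compare}
\norm{x(t)-\tilde x(t)}\le2\sup_{s\le t}\norm{Z(s)},\qquad Z=\int\kappa\,dM,\qquad\kappa_\alpha(t)=1-\sigma_\alpha(t)\Sigma_\alpha(\nu^n_{t-})^{-1/2}.
\end{equation}
If $\sigma_\alpha(t)^2=\Sigma_\alpha(\nu_t)$, then $|\kappa(t)|\le Cd(\nu^n_{t-},\nu_t)$.

Let $I_\sigma(\mu)$ be the infimum of $\frac12\norm h_2^2$ over solutions of the linear equation \eqref{eq:lin} with marginals $(\mu_t)$. Let $O=(O_e,O_i)$ be the pair of path laws for $h=0$ and initial law $\mu_0$. Föllmer's entropy formula \cite{Fol,Leh} states that the path laws $P$ of any solution with this initial law satisfy $H(P|O)\le\frac12\norm h_2^2$. It also states that every $P$ with this initial law and $H(P|O)<\infty$ comes from a solution for which equality holds. Thus
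\begin{equation}\label{eq:follmer}
I_\sigma(\mu)=\inf\{H(P|O):P\text{ has marginals }(\mu_t)_{t\le T}\}.
\end{equation}

\begin{lemma}\label{lem:ghost}
Let $\mu$ be a continuous curve in $\cP$, and let $\nu^n_0\to\mu_0$. As $\eps\downarrow0$, both the upper and the lower limit in $n$ of $n^{-1}\log\PP(\sup_{t\le T}d(\tilde\mu^n_t,\mu_t)<\eps)$ tend to $-I_\sigma(\mu)$.
\end{lemma}

The following consequence supplies the upper bounds on probabilities in Theorems \ref{thm:ldp}--\ref{thm:life}. Like the other lemmas, it also holds along subsequences.

\begin{lemma}\label{lem:extract}
Let $\nu^n_0\to\nu_0\in\cB$, and let $E_n$ be events with $\limsup n^{-1}\log\PP(E_n)\ge-c>-\infty$. Then there is a continuous curve $(\mu_t)_{t\le T}$ starting at $\nu_0$ whose maximal branch $\nu$ has the following properties. For each $t$ in its domain, $S_t(\nu)\le c$. Moreover, $\nu$ is a uniform limit on $[0,t]$ of realizations of $\nu^n$ belonging to $E_n$, along a subsequence of $n$.
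\end{lemma}

The next lemma turns marginal stability into a macroscopic imbalance.

\begin{lemma}\label{lem:break}
Let $T\in(0,\infty]$, let $\nu_0\in\cB$ satisfy $V_T(\nu_0)<\infty$, and let $\eps>0$. There are $\delta>0$ and an open set $\cN\subset\cP$ such that:
\begin{enumerate}
\item[(a)] some controlled path of duration at most $T$ and cost less than $V_T(\nu_0)+\eps$ leads from $\nu_0$ into $\cN$;
\item[(b)] if $\nu^n_0\to\nu'\in\cN\cap\cB$, then $\liminf n^{-1}\log\PP(\eta^n_\delta\le\eps)\ge-\eps$.
\end{enumerate}
\end{lemma}

The last two lemmas assume Hypothesis \ref{hyp:mono}.

\begin{lemma}\label{lem:return}
Let $r,R,c>0$.
\begin{enumerate}
\item[(a)] There is $L$ such that every controlled path on $[0,L]$ that starts in $\cP_R$ and has cost at most $c$ satisfies $d(\nu_t,\nu^*)<r$ for some $t\in[1,L]$.
\item[(b)] There are $L,\delta>0$ such that $\PP(\eta^n_\delta>L,\ d(\nu^n_L,\nu^*)\ge r)\to0$, uniformly over $\nu^n_0\in\cP_R$.
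\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
We have $V>0$. Given $c,\rho,R>0$, there are $r,C>0$ with the following property. Let $\nu$ be a controlled path, of any duration and of cost at most $c$, with $\nu_0\in\cP_R$ and $\zeta(\nu_t)\ge\rho$ throughout. If $\nu'_0\in\cB$ and $d(\nu_0,\nu'_0)\le r$, then there is a controlled path $\nu'$ from $\nu'_0$, of the same duration and cost, with $\sup_td(\nu_t,\nu'_t)\le Cd(\nu_0,\nu'_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
For (ii), apply Lemma \ref{lem:extract} to $E_n=\{\nu^n\in\mathcal C\}$. The branch inherits the lower bound on $\zeta$. It is therefore defined on $[0,T]$, and it belongs to $\mathcal C$.

For (i), take a controlled path of cost $c$ with $v(0)=0$, and use its $\sigma$ in \eqref{eq:ghost}. By Lemma \ref{lem:ghost}, the event $G_\eps=\{\sup_td(\tilde\mu^n_t,\mu_t)<\eps\}$ has probability at least $e^{-cn-o(n)}$. Stop $Z$ when $d(\tilde\mu^n_t,\mu_t)$ first reaches $\eps$. By \eqref{eq:compare} and Lemma \ref{lem:track}, for large $n$ and up to this time,
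\[
|\kappa(t)|\le C_1\Big(\eps+\sup_{s<t}\norm{Z(s)}\Big)\qquad\text{as long as }\ \eps+2\sup_{s<t}\norm{Z(s)}\le b.
\]
Choose $\Delta$ in Lemma \ref{lem:noise}(a) for the threshold $1/(3C_1)$ and $a=c+1$. Put $k_0=\lceil T/\Delta\rceil$, and take $\eps\le2^{-k_0-2}b$.

Suppose that $\norm Z\le2^k\eps$ up to time $k\Delta$, where $k<k_0$. Until $\norm Z$ exceeds $2^{k+1}\eps$, we have $|\kappa|\le3C_12^k\eps$. Apply Lemma \ref{lem:noise}(a) to $\kappa/(3C_12^k\eps)$, stopped at that moment. It shows that $\norm Z$ exceeds $2^{k+1}\eps$ by time $(k+1)\Delta$ with probability at most $2e^{-(c+1)n}$. Hence on $G_\eps$, outside an event of probability $2k_0e^{-(c+1)n}$, we have $\sup_td(\nu^n_t,\nu_t)\le C2^{k_0}\eps$. Since $k_0$ does not depend on $\eps$, this proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
To see that $V_T<\infty$, we spread out the inhibitory population. Take $v(0)=0$, $h_e=0$ and $h_i=a\xi$, where $\xi$ is a standard Gaussian that is known at time $0$ and independent of $x(0)$. Suppose that the controlled path exists on $[0,T]$. Then $x_i(T)$ has density at most $C/a$. Since $\int f'_{ii}<\infty$, it follows that $|J_{ii}(\nu_T)|\le C/a$. The second moment of $x_e(T)$ is bounded independently of $a$, and so is $v_e(T)$, by \eqref{eq:sat}. Thus $J_{ee}(\nu_T)$ has a positive lower bound. For large $a$ this gives $\tr J(\nu_T)>0$, which is impossible in $\cB$. So $\inf_t\zeta(\nu_t)=0$, and $V_T\le a^2T/2$.

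For \eqref{eq:rateup}, apply Lemma \ref{lem:extract} to $E_n=\{\eta^n_\delta\le T\}$. The branch cannot be defined on all of $[0,T]$, since $F$ vanishes along it. Thus $\inf_t\zeta(\nu_t)=0$ and $V_T\le c$.

For \eqref{eq:ratelow}, take $\delta$ and $\cN$ from Lemma \ref{lem:break}. Suppose that a controlled path of duration $t$ and cost $c$ leads from some $\nu'_0$ into $\cN$, and that $\nu^n_0\to\nu'_0$. By Theorem \ref{thm:ldp}(i), $\nu^n_t$ is within $\eps_n$ of the end point with probability at least $e^{-cn-o(n)}$, for a suitable $\eps_n\to0$. By Lemma \ref{lem:noise}(b) and \eqref{eq:sat}, we may also require that $\nu^n_t$ lie in a fixed $\cP_R$. The Markov property and Lemma \ref{lem:break}(b) give
\begin{equation}\label{eq:concat}
\liminf_nn^{-1}\log\PP(\eta^n_\delta\le t+\eps)\ge-c-\eps.
\end{equation}
Now use the path in Lemma \ref{lem:break}(a), and let $\eps\downarrow0$.
\end{proof}

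\begin{proof}[Proof of Theorem \ref{thm:life}]
Lemma \ref{lem:transfer} and Theorem \ref{thm:rate} give $0<V<\infty$. Let $\delta\le\delta_0$. By Lemma \ref{lem:noise}(d) and \eqref{eq:sat}, there is an $R$, independent of $\delta$, such that with probability tending to one
\begin{equation}\label{eq:confined}
\nu^n_t\in\cP_R\qquad\text{for all }t<\eta^n_\delta\wedge e^{n(V+1)}.
\end{equation}

\emph{Lower bound.} Fix $0<c<c'<V$. Choose $\rho>0$ so that every controlled path from $\nu^*$ to $\{\zeta\le2\rho\}$ costs more than $c'$. For small $r$, no controlled path of cost at most $c'$ that starts in $\cP_R$ within distance $r$ of $\nu^*$ reaches $\{\zeta\le\rho\}$. Otherwise we could stop it when $\zeta=\rho$ and use Lemma \ref{lem:transfer} to move its starting point to $\nu^*$. Let $C\ge1$ be the constant of Lemma \ref{lem:relax} at $\nu^*$, and take $L$ from Lemma \ref{lem:return}(a) for the radius $r/(2C)$ and the cost $c'$.

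Given a null sequence $\eps'_n$, call a state \emph{fresh} if $\nu^n\in\cP_R$, $d(\nu^n,\nu^*)\le r$ and $|F(\nu^n)|\le\eps'_n$. We claim that, for large $n$ and every fresh initial state, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:cycle}
\eta^n_\delta>L+1\qquad\text{and}\qquad d(\nu^n_t,\nu^*)\le r/(2C)\ \text{ for some }t\in[1,L].
\end{equation}
If not, a subsequence of offending states converges to a point of $\cB\cap\cP_R$ within $r$ of $\nu^*$. Apply Lemma \ref{lem:extract} to the failure of \eqref{eq:cycle}. The resulting branch has action at most $c$, so it keeps $\zeta>\rho$ and is defined on $[0,L+1]$. It satisfies $F=0$, and it enters the open ball of radius $r/(2C)$ during $[1,L]$. It cannot then be a uniform limit of realizations that violate \eqref{eq:cycle}. This proves the claim.

End a cycle $t_n$ time units after the first visit in \eqref{eq:cycle}. On the regular event for $M$, with $a=c$ and horizon $L+1$, the bound \eqref{eq:relax} shows that the final state is fresh unless \eqref{eq:confined} fails. Here we choose $\eps'_n$ to decay slowly enough for this to hold and for the initial state to be fresh. Each cycle lasts at least one unit of time and fails with probability at most $2e^{-cn}$. The strong Markov property gives $\PP(\eta^n_\delta\le e^{c''n})\to0$ for every $c''<c$.

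\emph{Upper bound.} Let $\eps<1/4$, and apply Lemma \ref{lem:break} with $T=\infty$ and $\nu_0=\nu^*$. By Lemma \ref{lem:transfer}, there is $r>0$ such that every $\nu'_0\in\cB$ within $r$ of $\nu^*$ is joined to $\cN$ by a controlled path of a fixed duration and of cost less than $V+\eps$.

Start from any state in $\cP_R$, and use Lemma \ref{lem:return}(b) with a small radius, followed by Lemma \ref{lem:relax}. For small $\delta$, with probability tending to one uniformly, either $\eta^n_\delta\le L$, or the state at time $L+t_n$ is within $r$ of $\nu^*$ and has $|F|\le n^{-1/3}$. In the second case, Lemma \ref{lem:noise}(b) and \eqref{eq:sat} bound the second moments at times $L$ and $L+t_n$. Every sequence of such final states has a subsequence to which \eqref{eq:concat} applies. Hence there is $T_1$ such that, for large $n$,
\[
\PP(\eta^n_\delta\le T_1)\ge e^{-n(V+3\eps)}\qquad\text{for every initial state in }\cP_R.
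\]
The Markov property at the multiples of $T_1$, together with \eqref{eq:confined}, gives $\PP(\eta^n_\delta>e^{n(V+4\eps)})\to0$.
\end{proof}

\subsection{Proofs}

We begin with the fast variable. The arguments are of Tikhonov type; see \cite{Kha}.

\begin{proof}[Proof of Lemma \ref{lem:track}]
Write $J_t=J(\mu_t+v(t))$. Smoothing the solution of the Lyapunov equation gives positive definite matrices $\Pi_t$, of class $C^1$ in $t$, with $\Pi_tJ_t+J_t^T\Pi_t\le-4\,\mathrm{Id}$. Choose $C^1$ functions $\hat v_n\to v$ uniformly, with $\hat v_n(0)=0$ and $\sup|\dot{\hat v}_n|=o(\sqrt n)$. Put $q=v^n-\hat v_n$. For $s<t$, and while $|q|\le1$, \eqref{eq:split} gives
\[
\dot q=\sqrt n\,\big[J_sq+O(|q|^2+D_t+\eps_n)\big].
\]
So, for large $n$ and while $|q|$ is below a fixed small constant,
\begin{equation}\label{eq:lyap}
\frac d{ds}\,q^T\Pi_sq\le-\sqrt n\,|q|\,\big(|q|-C(D_t+\eps_n)\big).
\end{equation}
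Since $q(0)=0$, we obtain $|q|\le C(D_t+\eps_n)$. If $b$ is small, the restriction on $|q|$ is never violated.
\end{proof}

If $\psi$ has bounded first and second derivatives, a Taylor expansion of the jumps in \eqref{eq:model} gives
\begin{equation}\label{eq:moment}
d\ip{\nu^n_\alpha}\psi=\Big(\sqrt n\,F_\alpha(\nu^n)\ip{\nu^n_\alpha}{\psi'}+O\big(1+\ip{\nu^n_\alpha}{|u|}\big)\Big)dt+d(\text{martingale}).
\end{equation}
The martingale has predictable variation $O(t/n)$. In particular, the imbalance $y=F(\nu^n)$ satisfies
\begin{equation}\label{eq:y}
y=z+p,\qquad\dot z=\sqrt n\,J(\nu^n_t)(z+p),\qquad p(0)=0,
\end{equation}
where $p$ collects the remainder and martingale terms. With probability tending to one, $|p|\le Ct_n$ up to time $t_n$, for as long as $\nu^n$ stays in a given bounded subset of $\cP$.

\begin{proof}[Proof of Lemma \ref{lem:relax}]
We have $D:=\sup_{t\le t_n}d(\mu^n_t,\nu^n_0)\le2M^*+CRt_n$. Let $w$ be the local root for $\nu^n_0$, so that $|w|\le Cd_0$, and put $q=v^n-w$. Then
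\[
\dot q=\sqrt n\,\big[J(\nu')q+O(|q|^2+d_0|q|+D+n^{-1/2})\big].
\]
For small $b$, \eqref{eq:lyap} holds with a constant Lyapunov matrix for $J(\nu')$. It gives $|q(t)|\le Cd_0e^{-\sqrt n\,t/C}+CD+\eps_n$, which implies \eqref{eq:relax}. In particular $J(\nu^n_t)$ stays close to $J(\nu')$. Applying the same Lyapunov matrix to \eqref{eq:y} gives
\[
|y(t_n)|\le Ce^{-\sqrt n\,t_n/C}+C\sup_{t\le t_n}|p(t)|.
\]
Since $M^*\to0$ in probability and $t_n=o(n^{-1/3})$, the last assertion follows.
\end{proof}

We turn to the large deviations of the normalized noise.

\begin{proof}[Proof of Lemma \ref{lem:ghost}]
Consider path functionals $\psi_\alpha(Y)=\sum_k\psi_{\alpha k}(Y(s_k))$. The sum is finite, and the $\psi_{\alpha k}$ are smooth and bounded with all their derivatives. Let $Y_\alpha$ solve \eqref{eq:lin} with $h=0$, and define
\[
g_\alpha(t,u)=\log\E\Big[\exp\sum_{s_k\ge t}\psi_{\alpha k}(Y_\alpha(s_k))\ \Big|\ Y_\alpha(t)=u\Big].
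\]
This function and its spatial derivatives are bounded. Between the times $s_k$ it solves
\[
\partial_tg_\alpha-\tau_\alpha^{-1}ug'_\alpha+\tfrac12\sigma_\alpha^2\big(g''_\alpha+(g'_\alpha)^2\big)=0.
\]
Apply \eqref{eq:ham} of the Appendix to $G=\sum_{\alpha,j}g_\alpha(t,\tilde x^j_\alpha)$. The martingale part of $\tilde x^j_\alpha$ has predictable variation exactly $\sigma_\alpha^2\,dt$, so the terms up to second order in the jumps cancel. The total jump rate is $O(n^2)$ and each remainder is $O(n^{-3/2})$, so $\mathcal L=O(\sqrt n)$. The exponential martingale is bounded. Iterating over the intervals between the $s_k$ gives
\begin{equation}\label{eq:laplace}
\log\E\exp\sum_{\alpha,j}\psi_\alpha(\tilde x^j_\alpha)=\sum_{\alpha,j}g_\alpha(0,\tilde x^j_\alpha(0))+O(\sqrt n).
\end{equation}
After division by $n$, this converges to $\Lambda(\psi)=\sum_\alpha\ip{\mu_{0,\alpha}}{g_\alpha(0,\cdot)}$. Let
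\[
\Lambda^*=\sup_\psi\Big\{\sum_{\alpha,k}\ip{\mu_{s_k,\alpha}}{\psi_{\alpha k}}-\Lambda(\psi)\Big\}.
\]
Chebyshev's inequality gives the required upper bound with rate $\Lambda^*$.

On the span of finitely many test functionals, $\Lambda$ is finite and differentiable. By the Gärtner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the corresponding empirical moments lie in any given neighborhood of those of $\mu$ with probability at least $e^{-n\Lambda^*-o(n)}$. On the regular event for a constant multiple of the noise in \eqref{eq:ghost}, $\tilde\mu^n$ stays in a fixed $\cP_R$ and is asymptotically equicontinuous. On that event, closeness of a suitable finite family of moments implies $\sup_td(\tilde\mu^n_t,\mu_t)<\eps$. Taking $a>\Lambda^*$ in Lemma \ref{lem:noise}(c) gives the lower bound.

It remains to show that $\Lambda^*=I_\sigma(\mu)$. The entropy inequality, applied conditionally on the starting point, and \eqref{eq:follmer} give $\Lambda^*\le I_\sigma(\mu)$. Conversely, suppose that $\Lambda^*<\infty$. Jensen's inequality gives $\Lambda(\psi)\le\sum_\alpha\log\ip{O_\alpha}{e^{\psi_\alpha}}$. For finitely many bounded continuous functionals, the Legendre transform of the logarithmic moment generating function is the least relative entropy under the moment constraints; this is the agreement of the rates in the theorems of Cramér and Sanov \cite{DZ}. So, for each finite family, some $P$ with $H(P|O)\le\Lambda^*$ has the same moments as $\mu$. Level sets of the entropy are weakly compact, so one such $P$ matches all the moments. By \eqref{eq:follmer}, $I_\sigma(\mu)\le\Lambda^*$.
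\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extract}]
Use the regular events for $M$ with $a=c+1$. By the Arzelà--Ascoli theorem, there is a compact set of continuous curves starting at $\nu_0$ such that each of its uniform neighborhoods contains all regular realizations of $\mu^n$ for large $n$. Some $\mu$ in this set satisfies
\[
\limsup_nn^{-1}\log\PP\Big(E_n\cap\Big\{\sup_{s\le T}d(\mu^n_s,\mu_s)<\eps\Big\}\Big)\ge-c\qquad\text{for all }\eps>0,
\]
since otherwise a finite cover would contradict the assumption on $E_n$.

Let $\nu$ be the branch of $\mu$, let $t$ lie in its domain, and put $\sigma_\alpha^2=\Sigma_\alpha(\nu)$ on $[0,t]$. On the displayed event, Lemma \ref{lem:track} gives $\sup_{s\le t}d(\nu^n_s,\nu_s)\le C\eps$ for small $\eps$ and large $n$. This proves the assertion about uniform limits. It also gives $|\kappa|\le C\eps$ in \eqref{eq:compare}. By Lemma \ref{lem:noise}(b), applied to the stopped integrand $\kappa/(C\eps)$, we then have $\sup_{s\le t}d(\tilde\mu^n_s,\mu_s)<C'\eps$, apart from an event of probability $2e^{-(c+1)n}$. The constant $C'$ does not depend on $\eps$. Lemma \ref{lem:ghost} on $[0,t]$ yields $S_t(\nu)\le I_\sigma(\mu)\le c$.
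\end{proof}

We next prove that marginal stability leads to breakdown.

\begin{proof}[Proof of Lemma \ref{lem:break}]
\emph{Step 1: a marginal state without atoms.} Put $c=V_T(\nu_0)+\eps$. Choose controlled paths from $\nu_0$, with $v(0)=0$, costs less than $c$ and durations $s_k\le T$, whose final margins tend to zero. The end points lie in a fixed $\cP_R$. A subsequence converges to some $\nu^\flat$ with $F(\nu^\flat)=0$ and $\zeta(\nu^\flat)=0$.

Along these paths $d(\mu_t,\nu_0)\le C\sqrt t$ for $t\le1$. By the properties of the local root at $\nu_0$, the $s_k$ are bounded away from zero. Hence the time-$s_k$ marginals of the reference laws $O$ have uniformly bounded densities. The entropy of $\mu_{s_k}$ relative to these marginals is at most $c$. We use the standard inequality
\begin{equation}\label{eq:entropyineq}
P(E)\log\frac1{P'(E)}\le H(P|P')+\log2.
\end{equation}
It shows that each component of $\mu_{s_k}$ gives mass at most $(c+\log2)/\log(1/(Cl))$ to any interval of small length $l$. This bound is preserved by translations and weak limits. So $\nu^\flat_e$ and $\nu^\flat_i$ have no atoms.

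We take $\cN$ to be the open ball of a small radius $s$ about $\nu^\flat$. Then (a) holds for every $s$, and it remains to prove (b).

\emph{Step 2: moment coordinates.} For each $\beta$, choose functions $\varphi_{\beta k}$ which, together with $1$, form a basis of the span of $1,f_{e\beta},f_{i\beta}$. Let $\Psi_\beta$ be the vector of all the $\varphi_{\beta k}$ and $\varphi'_{\beta k}$. Put
\[
m(\nu)=\big(\ip{\nu_\beta}{\Psi_\beta}\big)_\beta,\qquad\Gamma_\beta(\nu)=\Sigma_\beta(\nu)\,\ip{\nu_\beta}{\Psi'_\beta\Psi_\beta'^T}.
\]
By Hypothesis \ref{hyp:f}, the components of $\Psi'_\beta$ are linearly independent analytic functions. A nonzero combination of them has countably many zeros, so $\Gamma_\beta(\nu^\flat)$ is invertible. Fix $r>0$ such that $\Gamma_\beta^{-1}$ is bounded on the ball of radius $2r$ about $\nu^\flat$.

We may regard $F$ as an affine function of the $\varphi$-coordinates of $m$, and $J$ as a linear function of the $\varphi'$-coordinates. The affine function $F$ is onto $\R^2$, because $J(\nu_0)$ is invertible.

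There is a point $m^\sharp$ within $s$ of $m(\nu^\flat)$ such that $F(m^\sharp)=0$ and $J^\sharp:=J(m^\sharp)$ has an eigenvalue with positive real part. To find it we change only the $\varphi'$-coordinates. The two columns of $J$ then range independently over two subspaces of $\R^2$. All entries of $J(\nu^\flat)$ are nonzero, and its trace or its determinant vanishes. If the trace vanishes, multiply the first column by a number slightly larger than one. If the determinant vanishes, one of the subspaces must be $\R^2$, since otherwise they are the same line and $J(\nu_0)$ is singular. A small change of that column makes the determinant negative.

Choose $\lambda>0$ below the largest real part of an eigenvalue of $J^\sharp$, and different from both real parts. Solving Lyapunov equations on the stable and unstable subspaces of $J^\sharp-\lambda$ gives a symmetric matrix $\Pi$ and a vector $y_0$ with
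\begin{equation}\label{eq:chetaev}
\Pi J^\sharp+J^{\sharp T}\Pi\ge2\lambda\Pi+\mathrm{Id},\qquad y_0^T\Pi y_0=1.
\end{equation}
Choose $\xi$ with $F(m^\sharp+\xi)=y_0$.

\emph{Step 3: steering.} Let $\nu^n_0\to\nu'\in\cN\cap\cB$. By Lemma \ref{lem:relax}, with probability tending to one, the state at time $t_n$ is within $2s$ of $\nu^\flat$ and has $|F|\le n^{-1/3}$. Restart the clock in such a state. Define a target $\hat m(t)$ with three linear pieces:
\begin{itemize}
\item from $m(\nu^n_0)$ to the nearest point of $\{F=0\}$, in time $n^{-1/2}$;
\item from there to $m^\sharp$, in time $s$;
\item from $m^\sharp$ to $m^\sharp+n^{-1/3}\xi$, in time $n^{-1/2}$.
\end{itemize}
Define a new law $\tilde\PP$ by multiplying the intensity of $N^j_{\alpha\beta}$ by
\[
1+n^{-1/2}c_{\alpha\beta}\,\theta_\alpha(t)\cdot\Psi'_\alpha(u^j_\alpha(t-)).
\]
This adds $\Gamma^n_\alpha\theta_\alpha$ to the drift of $m_\alpha(\nu^n)$, where $\Gamma^n_\alpha=\Gamma_\alpha(\nu^n)+O(n^{-1/2})$. Let $\mathsf b^n$ be the original drift of $m(\nu^n)$, and choose the predictable feedback
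\[
\theta=(\Gamma^n)^{-1}\big(\dot{\hat m}-\mathsf b^n\big).
\]
We set $\theta=0$ from the first time that $d(\nu^n,\nu^\flat)>r$ or $|m(\nu^n)-\hat m|>n^{-1/2}$. Let $E$ be the event that this does not happen during the three pieces. Until it happens, $m(\nu^n)-\hat m$ is a $\tilde\PP$-martingale, and $|\mathsf b^n|\le C(1+\sqrt n|F(\nu^n)|)$ by \eqref{eq:moment}.

In the rest of this step, $C$ does not depend on $s$, but the $O(\cdot)$ and $o(\cdot)$ terms may. On the middle piece $F(\hat m)=0$, so $|F(\nu^n)|\le Cn^{-1/2}$ and $|\theta|\le C$. On the two short pieces $|\theta|=O(n^{1/6})$. The multipliers therefore lie in $[\frac12,\frac32]$ for large $n$. Girsanov's theorem for point processes \cite{Bre}, with the inequality $(1+z)\log(1+z)-z\le z^2$, gives
\[
H(\tilde\PP|\PP)\le Cn\,\tilde\E\int|\theta|^2dt\le Cns+O(n^{5/6}).
\]
The martingale $m(\nu^n)-\hat m$ has predictable variation at most $C(s+o(1))/n$. By Doob's inequality, it exceeds $n^{-1/2}$ with probability at most $Cs+o(1)$. Let $\tilde M$ be the compensated input under $\tilde\PP$. Up to the stopping time, \eqref{eq:model} gives
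\[
d(\nu^n_t,\nu^n_0)\le C\int_0^t\big(1+\sqrt n|F|+|\theta|\big)+\norm{\tilde M(t)}\le Cs+o(1)+\norm{\tilde M(t)},
\]
and $\tilde\E\sup_t\norm{\tilde M(t)}^2\le Cs+o(1)$. Thus $\tilde\PP(E)\ge\frac12$ for small $s$ and large $n$. By \eqref{eq:entropyineq}, $\PP(E)\ge e^{-2Cns-o(n)}$. Fix $s<\eps$ so small that also $2Cs<\eps$.

\emph{Step 4: release.} Restart the clock at the end of $E$, and use the original dynamics. Initially $J(\nu^n)=J^\sharp+o(1)$ and $y=n^{-1/3}y_0+O(n^{-1/2})$. We show that $\eta^n_\delta\le t_n$ with probability tending to one, using Chetaev's instability argument \cite{Kha}.

We may assume that $\norm M=o(1)$ and $|p|\le Ct_n$ up to time $t_n$, for as long as $\nu^n$ is within $2r$ of $\nu^\flat$. With $z$ as in \eqref{eq:y}, let $W=z^T\Pi z$, so that $W(0)=n^{-2/3}(1+o(1))$. While $W\ge\frac12n^{-2/3}$, we have $|p|=o(|z|)$. By \eqref{eq:chetaev}, there is $r_1\in(0,r)$, depending on $m^\sharp$ and $\Pi$, such that
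\[
\dot W\ge\tfrac12\sqrt n\,|z|^2\qquad\text{as long as }W\ge\tfrac12n^{-2/3}\text{ and }d(\nu^n_t,\nu^n_0)\le r_1.
\]
The first condition therefore persists. Since $W\le C|z|^2$, we obtain
\[
\frac d{dt}\sqrt W\ge C^{-1}\sqrt n\,|y|\qquad\text{and}\qquad\dot W\ge C^{-1}\sqrt n\,W.
\]
Before time $\eta^n_\delta\wedge t_n$, the first inequality and \eqref{eq:model} give
\[
d(\nu^n_t,\nu^n_0)\le\sqrt n\int_0^t|y|+o(1)\le C\sqrt{W(t)}+o(1)\le C\delta+o(1).
\]
Choose $\delta$ with $C\delta<r_1/2$; this choice does not depend on $\nu'$. Then the second condition persists as well. If $\eta^n_\delta>t_n$, it follows that $W(t_n)\ge W(0)\exp(n^{1/10}/C)$, which contradicts $|y|<\delta$ for large $n$.

The whole construction takes time $s+o(1)<\eps$. This proves (b).
\end{proof}

We now prove the two lemmas that use monostability. Write $\tau=\max_\alpha\tau_\alpha$.

\begin{proof}[Proof of Lemma \ref{lem:return}]
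Given a curve $\nu_t=\mu_t+v(t)$, let $K$ solve
\[
\dot K_\alpha=-2K_\alpha/\tau_\alpha+\Sigma_\alpha(\nu_t),\qquad K(0)=K^*.
\]
It stays in $\mathcal K$. There are $L_0,\eps>0$ with the following property: if
\begin{equation}\label{eq:near}
|F(\nu_t)|\le\eps\qquad\text{and}\qquad d(\mu_t,\gamma_{K(t)})\le\eps
\end{equation}
on an interval of length $L_0$, then $d(\nu_t,\nu^*)<r$ at its end. Indeed, \eqref{eq:near} gives $|F(\gamma_{K(t)}+v(t))|\le C\eps$. By \eqref{eq:sat}, compactness and the uniqueness of $\bar v$, the difference $v(t)-\bar v(K(t))$ tends to zero uniformly as $\eps\to0$. So $K$ solves \eqref{eq:planar} up to a small error. The attraction to $K^*$ is uniform on $\mathcal K$, so we may choose first $L_0$ and then $\eps$.

For (a), take $v(0)=0$. The Wiener integral in the solution of \eqref{eq:lin} is Gaussian with variance $K_\alpha(t)-e^{-2t/\tau_\alpha}K^*_\alpha$. Hence
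\[
d(\mu_t,\gamma_{K(t)})\le Ce^{-t/\tau}+C\chi(t),\qquad\chi(t)=\int_0^te^{-(t-s)/\tau}\big(\E|h(s)|^2\big)^{1/2}ds.
\]
We have $\int(\chi^2+\dot\chi^2)\le Cc$. So the suprema of $\chi^2$ over consecutive intervals of length $L_0$ have a bounded sum, and \eqref{eq:near} fails on only a bounded number of these intervals.

For (b), define $K$ using $\nu^n$. Write $x^j_\alpha(t)=e^{-t/\tau_\alpha}(x^j_\alpha(0)+Z^j_\alpha(t))$, where $Z^j_\alpha=\int e^{s/\tau_\alpha}dM^j_\alpha$. The $Z^j_\alpha$ have a common predictable variation $\Theta_\alpha$. Fix $\xi\in\R$ and a bounded time interval. By It\^o's formula,
\[
n^{-1}\sum_j\exp\big(\mathrm i\xi Z^j_\alpha+\tfrac12\xi^2\Theta_\alpha\big)
\]
equals $1+O(n^{-1/2})$ plus a martingale. That martingale has variance $O(1/n)$, since distinct neurons have no common jumps. Also $\sup_t\norm{Z(t)}$ is bounded with probability tending to one, and characteristic functions determine the topology on $\cP_R$. It follows that $d(\mu^n_t,\gamma_{K(t)})\le Ce^{-t/\tau}+o(1)$ in probability, uniformly on the interval and over initial states in $\cP_R$. Take $\delta=\eps$ and $L$ large, and use \eqref{eq:near} on $[L-L_0,L]$.
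\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
We first prove a local estimate that is uniform in time. Take two controlled paths with the same Brownian motions and with controls $h,h'$. Write $X=x+v$, $X'=x'+v'$ and $D(t)=\max_\alpha\E|X_\alpha(t)-X'_\alpha(t)|$. We claim that there is $r_0>0$ such that, if $d(\nu_0,\nu^*)$, $D(0)$, $\norm h_2$ and $\norm{h'}_2$ are all at most $r_0$, then both paths exist for all time and
\begin{equation}\label{eq:local}
\sup_tD(t)\le CD_0,\qquad D_0:=D(0)+\norm{h-h'}_2.
\end{equation}

Take $v(0)=v'(0)=v^*$. On an enlarged space, let $x^*$ be the stationary solution with zero control and the same Brownian motions, coupled so that $\E|x_\alpha(0)-x^*_\alpha(0)|\le r_0$. Its coefficient is $\sigma^*_\alpha=\Sigma_\alpha(\nu^*)^{1/2}$. Work on a time interval on which $x$ and $x'$ are within a small distance $b\ge3r_0$ of $x^*$ in $L^1$, and let $D_\sigma=\sup|\sigma-\sigma'|$ on that interval. The Lipschitz property of the local root gives $|v-v^*|+|v'-v^*|\le Cb$ and $|v-v'|\le C\max_\alpha\E|x_\alpha-x'_\alpha|$. Put
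\[
w_\alpha(t)=\int_0^te^{-(t-s)/\tau_\alpha}(\sigma_\alpha-\sigma'_\alpha)\,dB_\alpha,\qquad k_\alpha(t)=2\,\E[x^*_\alpha(t)w_\alpha(t)].
\]
Then $w$ has $L^2$ norm at most $CD_\sigma$, and $x-x'-w$ has $L^1$ norm at most $C(D_0+r_0D_\sigma)$.

Let $f=f_{\alpha\beta}$, $X^*=x^*+v^*$ and $\mathcal E=D_0+\sqrt b\,D_\sigma$. The difference quotient of $f$ between $X_\beta$ and $X'_\beta$ is bounded, and it is within $C\sqrt b$ of $f'(X^*_\beta)$ in $L^2$. Therefore
\begin{align*}
\E f(X_\beta)-\E f(X'_\beta)&=\E f'(X^*_\beta)\,(v_\beta-v'_\beta)+\E[f'(X^*_\beta)w_\beta]+O(\mathcal E)\\
&=\E f'(X^*_\beta)\,(v_\beta-v'_\beta)+\tfrac12\E f''(X^*_\beta)\,k_\beta+O(\mathcal E),
\end{align*}
by Gaussian integration by parts. The leading terms are the derivative of the Gaussian average of $f$ with respect to its mean and variance, in the direction $(v-v',k)$.

Use $F(\nu)=F(\nu')=0$ to eliminate $v-v'$. This gives
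\[
2\sigma^*_\alpha(\sigma_\alpha-\sigma'_\alpha)=(\mathsf Lk)_\alpha+O(\mathcal E),
\]
where $\mathsf L$ is the derivative of $K\mapsto\Sigma(\gamma_K+\bar v(K))$ at $K^*$. On the other hand, $\dot k_\alpha=-2k_\alpha/\tau_\alpha+2\sigma^*_\alpha(\sigma_\alpha-\sigma'_\alpha)$ and $k(0)=0$. So $k$ solves the stable linearization of \eqref{eq:planar} with a forcing of size $O(\mathcal E)$. It follows that $\sup|k|\le C\mathcal E$ and $D_\sigma\le C\mathcal E$. For small $b$ we get $D_\sigma\le CD_0$, and hence $\E|x_\alpha-x'_\alpha|\le CD_0$ and \eqref{eq:local} on the interval.

Apply this bound to the pairs $(x,x^*)$ and $(x',x^*)$. Both paths stay within $Cr_0$ of $x^*$. If $Cr_0<b$, the interval can be extended indefinitely, and the claim follows. The same comparison shows that a path from $\nu^*$ of small enough cost keeps $\zeta\ge\zeta(\nu^*)/2$. Thus $V>0$.

For the remaining assertion, couple the initial laws optimally, and drive both paths with the same $B$ and $h$. Divide the time interval into at most $1+2c/r_0^2$ pieces, on each of which $\norm h_2\le r_0$. The path $\nu$ stays in a fixed $\cP_{R'}$. By Lemma \ref{lem:return}(a), within a bounded time from the start of each piece, either the piece ends or $\nu$ comes within $r_0$ of $\nu^*$. Until then, $D$ grows by at most a bounded factor, by \eqref{eq:lip}, the Lipschitz property of the local root and Gronwall's inequality. After that, \eqref{eq:local} applies. The total factor depends only on $c,\rho,R$. If $r$ is small, $D$ stays within the range in which these estimates hold and $\nu'$ exists.
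\end{proof}

It remains to prove the two theorems on particular networks.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
The equation $\phi'=a_1\phi+a_2$ has no bounded nonconstant solution, so Hypothesis \ref{hyp:f} holds. Hypothesis \ref{hyp:sat} holds because $r^*_\beta$ is interior to the range of $\phi_\beta$. Each $\mu\in\cP$ has exactly one root $v(\mu)$ of $F(\mu+v)=0$, and it is continuous in $\mu$. We have $\det J>0$ everywhere, so $\zeta$ has the sign of $-\tr J$. Hypothesis \ref{hyp:mono} follows, since \eqref{eq:planar} is linear.

The minimum defining $\cH(\nu)$ is attained when $w$ is the mean of $\nu$. The sets $\{F=0,\ \cH\le c\}$ are compact, by \eqref{eq:sat} and the lower semicontinuity of the entropy. Let
\[
\bar V=\inf\{\cH(\nu):F(\nu)=0,\ \tr J(\nu)\ge0\}.
\]

\emph{The bound $\bar V\le V$.} On a controlled path from $\nu^*$ with $v(0)=v^*$, the coefficient $\sigma$ is constant and $O$ is stationary. So $\cH(\nu_t)\le H(\mu_t|\gamma^*)$ is at most the cost. Taking limits of end points gives $\bar V\le V<\infty$. The infimum $\bar V$ is attained. It is positive, because $F=0$ and $\cH=0$ force $\nu=\nu^*$.

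\emph{The minimizers.} Let $\nu^\flat$ attain $\bar V$, let $w$ be its mean, and put $\mu^\flat=\nu^\flat-w$. If $\tr J(\nu^\flat)>0$, replace $\mu^\flat$ by $(1-s)\mu^\flat+s\gamma^*$ and translate it to its root. For small $s$ this is feasible and has $\cH\le(1-s)\bar V$, a contradiction. So $\tr J(\nu^\flat)=0$, and the eigenvalues are $\pm\mathrm i\sqrt{\det J}$. In particular, $\bar V$ is the right side of \eqref{eq:Ventropy}.

The product measure $\nu^\flat_e\otimes\nu^\flat_i$ minimizes the entropy relative to the product Gaussian of mean $w$ and variances $K^*$, given the expectations of
\[
\phi_e(u_e),\qquad\phi_i(u_i),\qquad A_{ee}\phi'_e(u_e)+A_{ii}\phi'_i(u_i).
\]
These functions are bounded, analytic and affinely independent, and the measure is absolutely continuous. So its moment vector lies in the interior of the convex hull of their joint range. The unique entropy minimizer is then the exponential tilt with these moments \cite{Csi}, which is \eqref{eq:profile}.

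If $\theta=0$, then $\lambda=0$, because $\phi_\alpha$ is increasing and $\nu^\flat_\alpha$ has mean $w_\alpha$. This contradicts $\bar V>0$. Hence $\theta\ne0$, and $\lambda_\alpha\phi_\alpha+\theta A_{\alpha\alpha}\phi'_\alpha$ is bounded and nonconstant. It is not a polynomial, so neither component is Gaussian. The Gaussian pairs form a closed subset of each compact level set, so their infimum is strictly larger. Formula \eqref{eq:Vdual} for $\bar V$ is the duality between entropy and logarithmic moment generating functions that was used in Lemma \ref{lem:ghost}.

\emph{The bound $V\le\bar V$.} The density $\psi_\alpha=d\mu^\flat_\alpha/d\gamma^*_\alpha$ is continuous, bounded and bounded away from zero. With $O$ stationary on $[0,T]$, let
\[
\frac{dP_\alpha}{dO_\alpha}(Y)=\frac{\psi_\alpha(Y_T)}{\E^{O_\alpha}[\psi_\alpha(Y_T)\,|\,Y_0]}.
\]
Then $P$ has initial law $\gamma^*$, and the denominator tends boundedly to one as $T\to\infty$. Thus $H(P|O)\to\bar V$, and the marginals $\mu_t$ of $P$ satisfy $\mu_T\to\mu^\flat$. Fix a small $\rho>0$. For large $T$, the curve $\mu_t+v(\mu_t)$ reaches $\{\zeta=\rho\}$. Stopped when it first does so, it is a controlled path of cost at most $H(P|O)$, by Föllmer's formula. This completes the proof of (i) and (ii).

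\emph{Proof of (iii).} Let $0<\eps<\frac12$, and let $\mathcal C_\eps=\{\mu:H(\mu|\gamma^*)\le V+2\eps\}$. Fix $L$ and a small $\delta$, and write $\eta=\eta^n_\delta$. By Theorem \ref{thm:life} and Lemma \ref{lem:noise}, with probability tending to one, $L+1<\eta\le e^{n(V+\eps)}$ and $\norm x\le R$ up to time $\eta$. Here $R$ does not depend on $\eps$, $L$ or $\delta$. We may also assume that the regular event for the increments of $M$, with $a=V+2$, holds on every interval $[k,k+2]$ with $k\le e^{n(V+\eps)}$ an integer.

For a deterministic $t\ge L$, run \eqref{eq:ghost} on $[t-L,t]$ with $\sigma=\sigma^*$, starting from new independent samples of $\gamma^*$. Averaging the exponential of \eqref{eq:laplace} over these samples gives
\[
\log\E\exp\sum_{\alpha,j}\psi_\alpha(\tilde x^j_\alpha(t))=n\sum_\alpha\log\ip{\gamma^*_\alpha}{e^{\psi_\alpha}}+O(\sqrt n)
\]
for test functions $\psi_\alpha$ as in Lemma \ref{lem:ghost}. Outside an event of probability $Ce^{-n(V+2)}$, we have $\norm{\tilde x(t-L)}\le R$, after enlarging $R$, and $\norm{\tilde x(t)}\le C_L$. Chebyshev's inequality, the variational formula for the entropy and a finite cover of $\{\mu\in\cP_{C_L}:d(\mu,\mathcal C_\eps)\ge\eps\}$ give
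\[
\PP\big(d(\tilde\mu^n_t,\mathcal C_\eps)\ge\eps\big)\le e^{-n(V+2\eps)+o(n)},
\]
uniformly in $t$.

Before time $\eta$ we have $|\Sigma(\nu^n)-\Sigma^*|\le C\delta$, so $|\kappa|\le C\delta$. By Lemma \ref{lem:noise}(b), on $\{t\le\eta\}$ and outside a further event of probability $2e^{-n(V+2)}$,
\[
\norm{x(t)-\tilde x(t)}\le2Re^{-L/\tau}+C_L\delta.
\]
Choose $L$ and then $\delta$ so that this is at most $\eps$. A union bound over the multiples of $1/n$ up to $e^{n(V+\eps)}$, together with regularity, shows that $d(\mu^n_\eta,\mathcal C_\eps)\le3\eps$ with probability tending to one.

We claim that also $\zeta(\nu^n_\eta)\le\eps$, if $\delta$ is small. For $\mu\in\cP_R$ and bounded $v$, the gains $\ip{\mu_\beta}{\phi'_\beta(\cdot+v_\beta)}$ are bounded below, so $|v-v(\mu)|\le C|F(\mu+v)|$. Let $\mu=\mu^n_{\eta-t_n}$ and $\nu'=\mu+v(\mu)$. By regularity, both $\nu^n_{\eta-t_n}$ and $\nu^n_\eta$ are within $C\delta+o(1)$ of $\nu'$. If $\zeta(\nu^n_\eta)>\eps$, then $\zeta(\nu')\ge\eps/2$. The pathwise bound \eqref{eq:relax} on $[\eta-t_n,\eta]$ then gives $F(\nu^n_\eta)=o(1)$. This contradicts $|F(\nu^n_\eta)|\ge\delta$.

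Thus $\nu^n_\eta$ is a translate of an element of $\cP_R$ within $3\eps$ of $\mathcal C_\eps$, and it has $|F|\le2\delta$ and $\zeta\le\eps$. By \eqref{eq:sat}, all such states lie in one compact set. As $\eps,\delta\to0$, their limit points satisfy $F=0$, $\tr J\ge0$ and $\cH\le V$, so they belong to $\mathcal M$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inh}]
All quantities refer to the inhibitory population. Let $y=F_i(\nu^n)$ and $g=\ip{\nu^n}{f'}$. By Chebyshev's inequality and the assumption on $\ell$, there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{eq:vbound}
|y|\le\delta_0\quad\Longrightarrow\quad|v^n|\le C(1+\norm x).
\end{equation}
We take $\delta\le\delta_0$.

\emph{Lower bound.} The drift of $y$ is $-|c_{ii}|\sqrt n\,gy+\mathsf b$, where
\[
|\mathsf b|\le C\ip{\nu^n}{|u|f'+|f''|}+O(n^{-1/2}).
\]
For each $\eps>0$, the assumption on the tails gives $|\mathsf b|\le C_\eps g+\eps$ for large $n$. A jump of neuron $j$ changes $y$ by at most $Cn^{-3/2}(f'(u^j)+n^{-1/2})$. So the predictable variation of $y$ grows at rate at most $Cn^{-1}(g+n^{-1})$.

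Let $G=\theta n^{3/2}y^2$, with $\theta>0$ a small constant. Its jumps are at most $C\theta$. Applying \eqref{eq:ham} to $G$ as a function of $u$, we find
\[
\mathcal L\le g\,\big[-(2|c_{ii}|\theta-C\theta^2)n^2y^2+2\theta C_\eps n^{3/2}|y|\big]+2\theta\eps n^{3/2}+O(n)\qquad\text{for }|y|\le1.
\]
The bracket is at most $C'_\eps n$. Since $\eps$ is arbitrary, $\mathcal L\le o(n^{3/2})$ uniformly over such states. So, from any state with $|y|\le\delta/2$, the probability of reaching $|y|\ge\delta$ within two units of time is at most
\begin{equation}\label{eq:inhbound}
\exp\big(-\tfrac34\theta\delta^2n^{3/2}+o(n^{3/2})\big).
\end{equation}

Put $c_1=\theta\delta^2/2$. By Lemma \ref{lem:noise}(d) and \eqref{eq:vbound}, with probability tending to one, $|v^n|\le C\delta^2\sqrt n$ before time $\eta^n_\delta\wedge e^{c_1n^{3/2}}$. Suppose that $|y|>\delta/2$ throughout a unit interval in this range. Then $y$ has constant sign there, and by \eqref{eq:split} $v^n$ changes by at least $(\delta/2-C\delta^2)\sqrt n$. This is impossible for small $\delta$. So every such interval contains a time at which $|y|\le\delta/2$. Apply \eqref{eq:inhbound} at the first such time from each integer onwards, and take a union bound. This gives $\PP(\eta^n_\delta<e^{c_1n^{3/2}})\to0$.

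\emph{Upper bound.} Start from a state with $\norm u\le R$. Construct the inhibitory inputs by thinning Poisson processes of rate $n\sup f$, independent of the external inputs. With probability $\exp(-an^{3/2}\sup f)$, these processes have no points in $[0,an^{-1/2}]$. Conditionally on that event, the external drive translates the potentials by $c_{ie}\ell a$, with an error whose norm tends to zero in probability. For large $a=a(R)$, this forces $|y|\ge\delta_0$, after reducing $\delta_0$ if necessary.

Next, $\E\norm{x(t)}^2\le e^{-2t/\tau_i}\norm{x(0)}^2+C$. Suppose that $\norm x\le n$ at some time. Then $n$ units of time later, $\norm x$ is below a fixed constant with conditional probability at least $\frac12$. By \eqref{eq:vbound}, either breakdown has occurred by then or $\norm u\le R$. So each interval of length $n+1$ that begins with $\norm x\le n$ contains a breakdown with conditional probability at least $e^{-C_1n^{3/2}}$. By Lemma \ref{lem:noise}(d), $\norm x\le n$ up to time $e^{2C_1n^{3/2}}$ with probability tending to one. We may therefore take $c_2=2C_1$.
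\end{proof}

\section{Discussion and Conclusion}

In the excitatory--inhibitory networks considered here, strong feedback holds the net inputs in place but leaves the gains free to fluctuate. The lifetime of a monostable balanced state is set by the cheapest fluctuation of the gains that removes its stability. In the setting of Theorem \ref{thm:explicit}, the population firing rates stay within $O(\delta)$ of their balanced values during this fluctuation. The approach to breakdown shows up in the distribution of the potentials, which acquires the non-Gaussian profile \eqref{eq:profile}.

The exponent $V$ is obtained by letting $\delta\to0$ after $n\to\infty$. A large prescribed imbalance may cost more, and we do not describe the activity after breakdown. For multistable networks, Theorem \ref{thm:rate} gives the probability of breakdown on bounded time intervals, but the lifetime could also depend on transitions between attractors. Subexponential corrections and networks with frozen random connections are not treated here.

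\section{Appendix: Exponential Bounds for the Synaptic Noise}

Suppose that $dz^j_\alpha=\mathsf b^j_\alpha\,dt+\kappa_\alpha\,dM^j_\alpha$, with $\kappa$ bounded and predictable, and let $G(t,z)$ be of class $C^{1,2}$. Put $e_{\alpha\beta}=n^{-1/2}\kappa_\alpha c_{\alpha\beta}$. Let $\Delta^j_{\alpha\beta}G$ be the change in $G$ when $z^j_\alpha$ is increased by $e_{\alpha\beta}$. By It\^o's formula, $\exp(G(t,z_t)-\int_0^t\mathcal L\,ds)$ is a positive local martingale, where
\begin{equation}\label{eq:ham}
\mathcal L=\partial_tG+\mathsf b\cdot\nabla G+\sum_{\alpha,\beta,j}n\ip{\nu^n_\beta}{f_{\alpha\beta}}\Big(e^{\Delta^j_{\alpha\beta}G}-1-e_{\alpha\beta}\,\partial_{z^j_\alpha}G\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Fix a population and $\theta,\eps>0$. On $\R^n$, let
\[
G(z)=\theta n\Big(\eps^2+n^{-1}\sum_jz_j^2\Big)^{1/2}.
\]
Then $\sum_j(\partial_jG)^2\le\theta^2n$ and $|\partial_j^2G|\le\theta/\eps$. A jump has size $O(n^{-1/2})$, so it changes $G$ by at most $C\theta$. Each bracket in \eqref{eq:ham} is therefore at most $C_{\theta,\eps}\,n^{-1}(1+(\partial_jG)^2)$, and $\mathcal L\le C_{\theta,\eps}\,n$. The maximal inequality for positive supermartingales, applied to each population, gives
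\[
\PP\Big(\sup_{t\le T}\norm{Z(s+t)-Z(s)}\ge R\Big)\le2\exp\big(-\theta n(R-\eps)+C_{\theta,\eps}\,nT\big).
\]
Taking $\theta=\eps=1$ proves (b). Taking $R=2\eps$, then $\theta$ large and then $T$ small proves (a).

For (c), let $\Delta_k$ be given by (a) for the threshold $1/k$ and the exponent $a+1$. Take a union bound over the grids of mesh $\Delta_k$ in $[0,T]$, for all $k\le k_n$, where $k_n\to\infty$ sufficiently slowly. On the resulting event, increments over times at most $\Delta_k$ have norm at most $3/k$, for every $k\le k_n$. Together with (b), this gives (c).

For (d), apply (b) with $T=1$ and $R=2C+2a_n$ on each unit interval up to time $\exp(na_n)$. With probability tending to one, the increments of $M$ from the start of each interval are at most $R$. In the formula
\[
x_\alpha(t)=e^{-t/\tau_\alpha}x_\alpha(0)+\int_0^te^{-(t-s)/\tau_\alpha}\,dM_\alpha,
\]
integrate by parts on each unit interval and sum the geometric series.
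\end{proof}

\end{document}
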